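\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xM}{\widehat{x}_{\mathrm{M}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\title[An order barrier for higher order Kalman filters]{An order barrier for the stability of higher order extended Kalman filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The extended Kalman filter of order $k$ discards the derivative of order $k+1$ of Mortensen's value function, and it is exact if this derivative vanishes. It is shown that arbitrarily small perturbations can destroy this accuracy. The test problem is a scalar system with a cubic drift of strength $\beta$, a linear and a quadratic sensor, and a constant record with nonzero innovation. Its value function is quadratic and stays close to a quadratic when the record is slightly perturbed. The filter of order two is stable for every $\beta$. Every $C^1$ closure of order $k\ge3$ that is consistent with the Kalman filter, and whose closing term uses at most first derivatives of the model, is unstable for large $\beta$. For scale invariant closures, including truncation, all orders are stable if and only if $\beta\le 32/27$. Above this threshold the growth rate is asymptotically an explicit multiple of $k$. If in addition there is no process noise, a perturbation of energy $O(1/k)$ makes the truncated filter of large order $k$ break down at a time independent of $k$.
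\end{abstract}

\maketitle

\section{Introduction}

We study the reconstruction of the state of
\[
 \dot x=f(x)+Gv,\qquad x(0)=x_0+\eta,\qquad y=h(x)+\mu
\]
from the record $y$, where $v$, $\eta$ and $\mu$ are unknown deterministic disturbances. Taking all weights to be identities, let
\begin{equation}\label{eq:V}
 \V(t,\xi)=\min_{v\in L^2(0,t)}\ \frac12|x(0)-x_0|^2+\frac12\int_0^t|v|^2+|y-h(x)|^2\,\mathrm ds,
\end{equation}
where $\dot x=f(x)+Gv$ and $x(t)=\xi$. The Mortensen observer $\xM(t)$ is the minimizer of $\V(t,\cdot)$, see \cite{Mor68,Fle97}, and \cite{BreS24} for a local well-posedness result. Where it is smooth, $\V$ solves the Hamilton-Jacobi-Bellman equation
\begin{equation}\label{eq:HJB}
 \partial_t\V=-\nabla\V\cdot f-\tfrac12|G^\top\nabla\V|^2+\tfrac12|y-h|^2 .
\end{equation}
The differential equation for $\xM$ contains the second derivative of $\V$ at $\xM$, the equation for that derivative contains the third, and so on. This is Mortensen's closure problem.

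Breiten, Ramme and Schr\"oder \cite{BRS26} derive the whole hierarchy and cut it off by setting the derivative of order $k+1$ to zero; Krener \cite{Kre15} had used Taylor polynomials in discrete time. They call the result HOEKF-$k$. By \cite[Theorem~3.3]{BRS26}, the Mortensen observer solves the equations of HOEKF-$k$ if $\V$ is sufficiently smooth, has a unique nondegenerate minimizer at every time, and has vanishing derivative of order $k+1$ along $\xM$. Existence of solutions and error bounds are left open there. The experiments show an overall improvement with $k$, and one apparent blow-up at $k=3$.

There are two natural ways to improve this result. One may try to prove that the filter is close to $\xM$ whenever the discarded derivative is small. For fixed $k$ on a bounded interval this is a matter of Gronwall's inequality, so the issue is uniformity in time or in $k$. One may also replace the value zero by a better guess. We establish limits for both approaches with the scalar test system
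\begin{equation}\label{eq:test}
 f(\xi)=1+(1-g^2)\xi+\beta\xi^3,\qquad G=g,\qquad h(\xi)=\begin{bmatrix}\sigma\xi\\ \sqrt{2\beta}\,\xi^2\end{bmatrix},\qquad x_0=0,
\end{equation}
where $\beta>0$, $g\in[0,1]$ and $\sigma=\sqrt{2-g^2}$. We use records
\begin{equation}\label{eq:record}
 y=\bar y+w,\qquad \bar y=(-1/\sigma,\,0)^\top .
\end{equation}
For $w=0$ the value function is $\frac12\xi^2+t/(2\sigma^2)$, so every HOEKF-$k$ is exact. For small $w$ it remains analytic and uniformly convex, and its derivatives of order three and higher are small, uniformly in time (Lemma~\ref{lem:true}). Only the perturbation $w$ is small here. The reference record $\bar y$ has a persistent innovation of fixed size, and we make no claim about records with small innovation.

The obstruction is a loss of stability. It therefore differs from the nonexistence of exact finite-dimensional filters in \cite{HMS83}. Our formulation is modeled on Dahlquist's barrier \cite{Dah63}, where a family of test equations limits the order of a stable method to two. Unstable higher order closures are known in kinetic theory \cite{Bob82}, and a moment closure whose blow-up accelerates with the order is reported in \cite{IBLG26}. Expansions about a steady state \cite{Alb61} and the small noise expansions in \cite{Kur26} are triangular, which excludes the mechanism found here. The matrix that governs it is a finite section of a Carleman linearization at a point that is not an equilibrium; such sections are examined numerically in \cite{CMS25}. To locate its eigenvalues we use the moment method of \cite{KMS53}, guided by the star-shaped Toeplitz spectra of \cite{SS60}.

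For the problem \eqref{eq:test}--\eqref{eq:record} we prove the following.
\begin{itemize}
\item The filter of order two is stable for every $\beta$. Every $C^1$ closure of order $k\ge3$ that is consistent with the Kalman filter, and whose closing term uses at most first derivatives of $f$ and $h$, is unstable for all large $\beta$ (Theorem~\ref{thm:barrier}). The closing term may depend on the measurement.
\item For closures that do not depend on the choice of units, such as HOEKF-$k$, all orders are stable if and only if $\beta\le32/27$. Above this value the growth rate is asymptotic to $\big(\frac32(\beta/4)^{1/3}-1\big)k$ (Theorem~\ref{thm:threshold}).
\item Above the threshold, the sensitivity of HOEKF-$k$ on a sufficiently long fixed interval grows exponentially in $k$. For $g=0$, the energy of $w$ needed to make it break down is $O(1/k)$ above the threshold, and bounded away from zero below it (Theorem~\ref{thm:horizon}).
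\end{itemize}

\section{Some results on closures and on the test system}

From now on the state is scalar, $G=g$ and $x_0=0$. Primes denote derivatives in $\xi$, and $\|w\|$ is the norm of $L^2(0,\infty;\R^2)$. The constants $C$ and $K$ depend only on $\beta$ and may increase from line to line.

\subsection{Basic notions}

Given $\xh$, $P_2>0$ and $P_3,P_4,\dots$, put
\begin{align*}
 W_j(\xi)&=\sum_{i=2}^j\frac{P_i}{i!}(\xi-\xh)^i,&
 H[W]&=-W'f-\frac{g^2}{2}(W')^2+\frac12|y-h|^2,\\
 F_j&=\big(H[W_j]\big)^{(j)}(\xh),&
 u&=P_2^{-1}\,h'(\xh)\cdot(y-h(\xh)).
\end{align*}
Suppose that $\V$ is smooth, $\xh=\xM$ and $P_j=\partial_\xi^j\V(t,\xh)$. Differentiating \eqref{eq:HJB} and using $\partial_\xi\V(t,\xh)=0$ gives
\begin{equation}\label{eq:hier}
 \dot{\xh}=f(\xh)+u,\qquad \dot P_j=P_{j+1}u+F_j\quad(j\ge2),
\end{equation}
with $\xh(0)=0$, $P_2(0)=1$ and $P_j(0)=0$ for $j\ge3$. The sign of $P_{j+1}u$ agrees with \cite[(1.7)]{BRS26} and with the proof of \cite[Theorem~3.3]{BRS26}; the statement of that theorem is printed with the opposite sign.

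\begin{definition}\label{def:closure}
A \emph{closure of order $k\ge2$} is a $C^1$ function
\[
 \Phi=\Phi\big(\xh,P_2,\dots,P_k,\,y,\,f(\xh),f'(\xh),h(\xh),h'(\xh)\big),
\]
defined for $P_2>0$. It may also depend on $g$. Its \emph{filter} consists of the equations \eqref{eq:hier} with $j\le k$ and $P_{k+1}=\Phi$, on the domain $P_2>0$. The closure is
\begin{enumerate}
\item \emph{Kalman consistent} if $\Phi=0$ whenever $P_3=\dots=P_k=0$;
\item \emph{scale invariant} if it depends only on $P_2,\dots,P_k$ and, for all $s,\ell>0$,
\[
 \Phi(s\ell^2P_2,\dots,s\ell^kP_k)=s\ell^{k+1}\Phi(P_2,\dots,P_k).
\]
\end{enumerate}
\end{definition}

Condition (i) ensures that for affine systems the filter keeps $P_3=\dots=P_k=0$ and is the Kalman filter. For $k=2$ it means $\Phi=0$. Condition (ii) says that the rule does not depend on the units of cost and state. HOEKF-$k$ is the closure $\Phi=0$. Another scale invariant closure is $\Phi=3P_3^2/P_2$ for $k=3$, which discards the fourth derivative of the Legendre transform of $\V$.

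\begin{lemma}\label{lem:scale}
A scale invariant closure and its gradient vanish wherever $P_3=\dots=P_k=0$. In particular, it is Kalman consistent.
\end{lemma}

\begin{proof}
The choice $s=\ell^{-2}$ gives $\Phi(P_2,\ell P_3,\dots,\ell^{k-2}P_k)=\ell^{k-1}\Phi(P_2,\dots,P_k)$. At $(P_2,0,\dots,0)$ this yields $\Phi=\ell^{k-1}\Phi$ and $\ell^{j-2}\partial_{P_j}\Phi=\ell^{k-1}\partial_{P_j}\Phi$ for $2\le j\le k$ and all $\ell>0$.
\end{proof}

\subsection{The value function of the test system}

Let
\[
 X(\xi)=f(\xi)+g^2\xi=1+\xi+\beta\xi^3 .
\]
The record $\bar y$ is produced by constant disturbances: take for $x$ the real zero of $X$, and $v=gx$, $\mu=\bar y-h(x)$. Expanding the square shows that
\begin{equation}\label{eq:identity}
 \tfrac12|\bar y-h(\xi)|^2=\xi f(\xi)+\tfrac12g^2\xi^2+\tfrac1{2\sigma^2}.
\end{equation}

\begin{lemma}\label{lem:true}
Let $\rho=(6\beta)^{-1/2}$. There is $\delta_0=\delta_0(\beta)>0$ such that for $\|w\|\le\delta_0$ and all $t\ge0$,
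\[
 \partial_\xi\V(t,\xi)=\xi+q(t,\xi),
\]
where $q(t,\cdot)$ is holomorphic on the strip $|\Im\xi|<\rho$ and satisfies $|q|\le C\|w\|$ there. On the real line $\frac12\le\partial_\xi^2\V\le\frac32$. The minimizer is unique, and
\begin{equation}\label{eq:truebounds}
 |\xM(t)|\le C\|w\|,\qquad \sup_{\xi\in\R}|\partial_\xi^j\V(t,\xi)|\le C\,(j-1)!\,\rho^{1-j}\|w\|\quad(j\ge3).
\end{equation}
If $w=0$ on $(1,\infty)$, both bounds in \eqref{eq:truebounds} hold with an additional factor $e^{-t/2}$.
\end{lemma}

\begin{proof}
Since $f$ and $X$ are increasing, the real state equations below can be solved backward from $x(t)=\xi$, with uniform bounds for controls in bounded subsets of $L^2(0,t)$. The direct method therefore gives a minimizer in \eqref{eq:V}. Put $\nu=v-gx$. From \eqref{eq:identity} and
$\frac12x(0)^2=\frac12\xi^2-\int_0^t(xf(x)+gxv)\,\mathrm ds$
we obtain
\[
 \V(t,\xi)=\frac{\xi^2}2+c(t)+\min_\nu\int_0^t\frac{\nu^2}{2}-w\cdot h(x)\,\mathrm ds,\qquad \dot x=X(x)+g\nu,\quad x(t)=\xi,
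\]
where $c(t)$ does not depend on $\xi$ and equals $t/(2\sigma^2)$ for $w=0$. If $p$ solves the second equation in \eqref{eq:opt} below, the first variation of the integral is
\begin{equation}\label{eq:variation}
 \int_0^t(\nu-gp)\,\delta\nu\,\mathrm ds+p(t)\,\delta\xi .
\end{equation}
Hence every minimizer satisfies $\nu=gp$ and
\begin{equation}\label{eq:opt}
 \dot x=X(x)+g^2p,\quad x(t)=\xi,\qquad\quad \dot p=-X'(x)p-w\cdot h'(x),\quad p(0)=0 .
\end{equation}

We solve \eqref{eq:opt} for complex $\xi$ in the strip. For $x=a+ib$ with $|b|\le\rho$ we have
\[
 m:=\Re X'(x)\ge\tfrac12+3\beta a^2,\qquad |h'(x)|+|h''(x)|\le C\sqrt m,\qquad |X''(x)|\le Cm .
\]
Let $x(\cdot)$ take values in the closed strip. Suppose that $\dot z=-X'(x)z+r$ with $z(0)=0$, or that $\dot z=X'(x)z+r$ with $z(t)=0$. Then
\begin{equation}\label{eq:basic}
 |r|\le c_1m+c_2\sqrt m\,|w|\quad\Longrightarrow\quad\|z\|_\infty\le c_1+c_2\|w\| .
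\end{equation}
This follows from variation of constants and the Cauchy-Schwarz inequality, because $\int me^{-\int m}\le1$ and $\int me^{-2\int m}\le\frac12$.

Take $p\in C([0,t];\C)$ with $\|p\|_\infty\le\rho/2$ and solve the first equation in \eqref{eq:opt} backward. Its imaginary and real parts are
\[
 \dot b=(1+3\beta a^2-\beta b^2)\,b+g^2\Im p,\qquad \dot a=1+(1+\beta a^2-3\beta b^2)\,a+g^2\Re p .
\]
For $|b|\le\rho$ the two brackets are at least $\frac56$ and $\frac12$. Thus the backward solution stays in the strip and is bounded. Let $\tilde p$ solve the second equation in \eqref{eq:opt} with this $x$. By \eqref{eq:basic}, $\|\tilde p\|_\infty\le C\|w\|$. A variation $\delta p$ produces
\[
 \delta\dot x=X'\delta x+g^2\delta p,\qquad \delta\dot{\tilde p}=-X'\delta\tilde p-(X''\tilde p+w\cdot h'')\,\delta x ,
\]
so \eqref{eq:basic} gives $\|\delta x\|_\infty\le2\|\delta p\|_\infty$ and $\|\delta\tilde p\|_\infty\le C\|w\|\,\|\delta p\|_\infty$. For small $\delta_0$ the map $p\mapsto\tilde p$ is therefore a contraction of the ball, uniformly in $t$ and $\xi$. Its fixed point is a uniform limit of iterates that are holomorphic in $\xi$. It is thus holomorphic, and it is real for real $\xi$.

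By \eqref{eq:basic}, every real solution of \eqref{eq:opt} lies in the ball. So the fixed point gives the unique optimal control, and \eqref{eq:variation} shows that $q(t,\xi)=p(t)$. Cauchy's estimates and the relation $\xM=-q(t,\xM)$ give the remaining bounds, after decreasing $\delta_0$. If $w=0$ on $(1,\infty)$, then $|p(t)|\le e^{-(t-1)/2}|p(1)|$ for $t\ge1$.
\end{proof}

\subsection{The filter as an equation for a polynomial}

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ modulo constants. We write its elements as $D=\sum_{j=1}^kd_j\xi^j$, with norm $|D|=\max_j|d_j|$. Let $T_k^a$ denote the Taylor polynomial of degree $k$ at $a$. To a state of the filter we assign
\[
 D=W_k-\tfrac12\xi^2\in\mathcal P_k,\qquad\text{so that}\qquad \xh+D'(\xh)=0,\quad P_2=1+D''(\xh).
\]
The initial state corresponds to $D=0$. By the implicit function theorem, $D$ is a smooth coordinate near it.

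\begin{lemma}\label{lem:poly}
For the problem \eqref{eq:test}--\eqref{eq:record}, the filter equations are equivalent to
\begin{equation}\label{eq:poly}
 \dot D=-T_k^{\xh}\Big[XD'+\frac{g^2}2(D')^2\Big]-w\cdot h+\frac{u\,\Phi}{k!}(\xi-\xh)^k .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:identity}, $H[W_k]=-XD'-\frac{g^2}2(D')^2-w\cdot h$ modulo constants, and $h$ has degree $2\le k$. An element of $\mathcal P_k$ is determined by its derivatives of orders $1,\dots,k$ at $\xh$. Differentiating $W_k'(\xh)=0$ and $W_k^{(j)}(\xh)=P_j$ in time shows that these derivatives of $\dot D$ are
\[
 -P_2\dot{\xh},\qquad \dot P_j-P_{j+1}\dot{\xh}\quad(2\le j<k),\qquad \dot P_k .
\]
Those of $H[W_k]$ are $-P_2(f(\xh)+u)$, $F_j-P_{j+1}f(\xh)$ and $F_k$. Comparing the two lists gives the claim.
\end{proof}

Define the operator $M_k$ on $\mathcal P_k$ by $M_kD=T_k^0[XD']$. In coordinates,
\begin{equation}\label{eq:M}
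 (M_kD)_j=(j+1)d_{j+1}+jd_j+\beta(j-2)d_{j-2},\qquad 1\le j\le k,
\end{equation}
where coefficients with index outside $\{1,\dots,k\}$ are zero.

For a Kalman consistent closure and $w=0$, the state $D=0$ is an equilibrium with $u=-1$. At this point $\Phi$ vanishes, and so do all its partial derivatives, except possibly $\varphi_j=\partial_{P_j}\Phi$ for $3\le j\le k$. To first order, $\xh=-d_1$ and $P_j=j!\,d_j$ for $j\ge3$. The linearization of \eqref{eq:poly} is therefore
\begin{equation}\label{eq:lin}
 \dot D=AD-w\cdot h,\qquad AD=-M_kD-\frac{\xi^k}{k!}\sum_{j=3}^kj!\,\varphi_jd_j .
\end{equation}
The inputs $w\cdot h$ range over the span of $\xi$ and $\xi^2$. By Lemma~\ref{lem:scale}, $A=-M_k$ for every scale invariant closure.

\section{The order barrier}

We test a filter with smooth perturbations that end at time one.

\begin{definition}
Consider perturbations $w\in C_c^\infty((0,1);\R^2)$. A filter is \emph{stable} if it exists on $[0,\infty)$ for small $\|w\|_\infty$ and $\sup_{t\ge0}|\xh(t)-\xM(t)|\to0$ as $\|w\|_\infty\to0$. It is \emph{unstable} if there are $\varepsilon>0$ and a sequence of perturbations, tending to zero with all derivatives, for each of which $|\xh(t)-\xM(t)|\ge\varepsilon$ at some time in the interval of existence.
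\end{definition}

\begin{theorem}\label{thm:barrier}
Consider \eqref{eq:test}--\eqref{eq:record} with fixed $g\in[0,1]$, and a Kalman consistent closure of order $k$ in the sense of Definition~\ref{def:closure}.
\begin{enumerate}
\item If $k=2$, the filter is stable for every $\beta>0$.
\item If $k\ge3$, there is $\beta_0$, depending on the closure, such that the filter is unstable for every $\beta\ge\beta_0$.
\end{enumerate}
\end{theorem}

For scale invariant closures the threshold can be computed. Put
\[
 \kappa=(\beta/4)^{1/3},\qquad \gamma=\tfrac32\kappa-1,
\]
so that $\gamma>0$ if and only if $\beta>32/27$. Let $\alpha_k$ be the largest real part of an eigenvalue of $-M_k$. This is the growth rate of the linearized filter, and it depends only on $k$ and $\beta$.

\begin{theorem}\label{thm:threshold}
Consider \eqref{eq:test}--\eqref{eq:record} with $g\in[0,1]$, and the filters of scale invariant closures.
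\begin{enumerate}
\item If $\beta\le32/27$, then $\alpha_k<0$ for every $k\ge2$, and all these filters are stable.
\item If $\beta>32/27$, then $\alpha_k\le\gamma k$ and $\alpha_k/k\to\gamma$. There is $k_0=k_0(\beta)$ such that all these filters of order $k\ge k_0$ are unstable.
\item If $\beta\ge2048$, one can take $k_0=3$.
\end{enumerate}
\end{theorem}

We comment on the scope of these statements before proving them.

\begin{remark}
Along the destabilizing perturbations, $\partial_\xi^{k+1}\V$ tends to zero uniformly on $[0,\infty)\times\R$ and decays exponentially in time, by Lemma~\ref{lem:true}. So for no $k\ge3$ does smallness of this derivative imply a small error of HOEKF-$k$ uniformly in time. The classical extended Kalman filter, on the other hand, is stable for every $\beta$. It differs from HOEKF-$2$ by the term $h''\cdot(y-h(\xh))$ in the equation for $P_2$. For $w=0$ this term is $O(\xh^2)$, so both filters have the same equilibrium and the same Jacobian.
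\end{remark}

\begin{remark}\label{rem:three}
For $k=3$, the characteristic polynomial of $A$ is
\[
 (\lambda+1)(\lambda+2)(\lambda+3+\varphi_3)+6\beta .
\]
By the Hurwitz criterion and Lemma~\ref{lem:criterion} below, HOEKF-$3$ is stable for $\beta<10$ and unstable for $\beta>10$. The choice $\varphi_3=\beta$ gives a Hurwitz polynomial for every $\beta>0$. Hence the rule $\Phi=\frac16f'''(\xh)P_3$ is stable on the whole test family, and Theorem~\ref{thm:barrier} needs some restriction on the arguments of $\Phi$.
\end{remark}

\begin{remark}
Unstable eigenvalues also occur with a linear sensor. In the plane, take $G=I$, $h(\xi)=\xi$, $x_0=0$, $y=(-1,0)^\top$ and
\[
 f(\xi)=(1-\beta\xi_1\xi_2^2,\ \beta\xi_1^2\xi_2)^\top .
\]
Completing the square as before gives $\V=\frac12|\xi|^2+\frac t2$. The computation of Lemma~\ref{lem:poly} shows that HOEKF-$k$ has the Jacobian $D\mapsto-T_k^0[(f+\xi)\cdot\nabla D]$. For $k=2$ its eigenvalues are $-1$ and $-2$. The Jacobian never lowers the degree in $\xi_2$, and its diagonal block on the monomials $m_j=\xi_1^j\xi_2$, $0\le j<k$, is
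\[
 m_j\mapsto-jm_{j-1}-(j+1)m_j-\beta m_{j+2}.
\]
For fixed $k\ge3$ and large $\beta$, the scaling and trace argument in the proof of Theorem~\ref{thm:barrier} gives an eigenvalue of this block with positive real part. We claim only this spectral statement for the planar system.
\end{remark}

The first lemma passes from the Jacobian to the estimate of the nonlinear filter.

\begin{lemma}\label{lem:criterion}
Let the closure be Kalman consistent. If all eigenvalues of $A$ have negative real part, the filter is stable. If one has positive real part and \eqref{eq:lin} is controllable, the filter is unstable. For $A=-M_k$, the system \eqref{eq:lin} is always controllable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:true}, $\sup_t|\xM(t)|\to0$ as $w\to0$, so we only have to consider $\xh$. The first claim follows from continuous dependence on $[0,1]$ and from the stability of the equilibrium afterwards.

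For the second claim, choose $k$ perturbations in $C_c^\infty((0,1);\R^2)$ that steer \eqref{eq:lin} from zero to a basis of $\mathcal P_k$ at time one. By the inverse function theorem, the nonlinear filter reaches every state near $D=0$ at time one. It does so with a perturbation in their span, which tends to zero with the state.

The equilibrium is unstable in the sense of Lyapunov. So there are a small closed ball $B$ around it and states tending to zero whose trajectories with $w=0$ reach $\partial B$. The first hitting times tend to infinity. Shift them to time zero and pass to a subsequence. In the limit we obtain a solution on $(-\infty,0]$ that stays in $B$ and ends on $\partial B$.

Suppose that $\xh\equiv0$ on this solution. Then $0=\dot{\xh}=1-1/P_2$, so $P_2\equiv1$ and $u\equiv-1$. If $\xh,P_2,\dots,P_j$ have their equilibrium values and $j<k$, then $F_j=0$, and \eqref{eq:hier} gives $P_{j+1}\equiv0$. By induction the solution is the equilibrium, which is a contradiction. Hence $\xh(t_0)\ne0$ for some $t_0\le0$, and the filter is unstable with $\varepsilon=|\xh(t_0)|/2$.

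The last claim holds because $M_k\xi^j$ has degree exactly $j+2$ for $1\le j\le k-2$.
\end{proof}

Next we locate the spectrum. For later use, let $M_k^{(2)}$ be the submatrix of $M_k=M_k^{(1)}$ with indices $2,\dots,k$, and let $\alpha_k^{(i)}$ be the largest real part of an eigenvalue of $-M_k^{(i)}$. Put $r_0=1/(2\kappa)$ and $b_j=(\xi/r_0)^j$. Since $\beta=4\kappa^3$,
\begin{equation}\label{eq:scaled}
 M_kb_j=j\,(2\kappa b_{j-1}+b_j+\kappa b_{j+2}),
\end{equation}
where vectors with index outside $\{1,\dots,k\}$ are omitted. Taking column sums shows that all eigenvalues of $M_k^{(i)}$ have modulus at most $(1+3\kappa)k$.

\begin{lemma}\label{lem:upper}
If $\gamma\le0$, then $\alpha_k<0$. If $\gamma>0$, then $\alpha_k\le\gamma k$.
\end{lemma}

\begin{proof}
For $r>0$, a polynomial $Y$ and a complex $D\in\mathcal P_k$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
 \Re\sum_{j=1}^kjr^{2j}(YD')_j\,\overline{d_j}=\frac1{2\pi}\int_0^{2\pi}\Re\frac{Y(\xi)}{\xi}\ |\xi D'(\xi)|^2\,\mathrm d\theta,\qquad \xi=re^{i\theta}.
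\end{equation}
The mean of $|\xi D'|^2$ on this circle is $\sum_jj^2r^{2j}|d_j|^2$. For $r=r_0$ we have
\begin{equation}\label{eq:circle}
 \Re\frac{X(\xi)}\xi=1+2\kappa\cos\theta+\kappa\cos2\theta=-\gamma+2\kappa\big(\cos\theta+\tfrac12\big)^2 .
\end{equation}
If $-M_kD=\lambda D$ and $D\neq0$, it follows that
\[
 \Re\lambda\sum_jjr_0^{2j}|d_j|^2<\gamma\sum_jj^2r_0^{2j}|d_j|^2 .
\]
This implies both claims.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\gamma>0$, then $\liminf_{k\to\infty}\alpha_k^{(i)}/k\ge\gamma$ for $i=1,2$. If $\kappa\ge8$, then $\alpha_k>0$ for every $k\ge3$.
\end{lemma}

\begin{proof}
Fix $n\ge0$ and let $a_n$ be the constant term of $(\zeta^{-1}+1+\beta\zeta^2)^n$. The $j$-th diagonal entry of $(M_k^{(i)})^n$ is a sum over closed paths with steps $-1$, $0$ and $2$. It equals $a_nj^n+O(k^{n-1})$ for $i+n\le j\le k-2n$, and it is $O(k^n)$ for the boundedly many other $j$. Therefore
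\begin{equation}\label{eq:moments}
 \lim_{k\to\infty}\frac1k\tr\big(M_k^{(i)}/k\big)^n=\frac{a_n}{n+1}.
\end{equation}

Suppose that $\alpha_k^{(i)}\le\gamma'k$ along a subsequence, where $\gamma'<\gamma$. The normalized eigenvalue counting measures of $-M_k^{(i)}/k$ are supported in a fixed disc. Along a further subsequence they converge weakly to a measure $\tau$ with compact support in $\{\Re z\le\gamma'\}$. The function
\[
 S(\lambda)=\int\frac{\lambda}{(\lambda-z)^2}\,\mathrm d\tau(z)
\]
is holomorphic outside this support. For large $|\lambda|$, \eqref{eq:moments} gives $S(\lambda)=\sum_n(-1)^na_n\lambda^{-n-1}$. This is the mean of $(\lambda+1+\zeta^{-1}+\beta\zeta^2)^{-1}$ over $|\zeta|=1$. Expanding in powers of $(\lambda+1)^{-1}$ instead, we find
\[
 (\lambda+1)S(\lambda)=\sum_{l\ge0}\binom{3l}{l}\Big(\frac{-\beta}{(\lambda+1)^3}\Big)^l .
\]
Consider the ray $\lambda=-1+s\,(1+\sqrt{-3})/2$, $s\ge3\kappa$. On it $\Re\lambda\ge\gamma$, so the left-hand side is analytic along the whole ray, including its endpoint. Moreover $(\lambda+1)^3=-s^3$, so the right-hand side is $\sum_l\binom{3l}l(\beta/s^3)^l$. By Stirling's formula, $\binom{3l}l$ is of exact order $(27/4)^l/\sqrt l$, and $27\beta/4=(3\kappa)^3$. The series is thus analytic for $s>3\kappa$ and tends to infinity as $s\downarrow3\kappa$. Both sides agree for large $s$, hence for all $s>3\kappa$. This is a contradiction.

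For the second claim, suppose that $k\ge3$ and that every eigenvalue $\omega$ of $M_k$ has $\Re\omega\ge0$. Then $\Re(\omega^3)\le|\omega|^2\Re\omega$, and so
\[
 \tr M_k^3\le(1+3\kappa)^2k^2\tr M_k=\tfrac12(1+3\kappa)^2k^3(k+1).
\]
The entries of $M_k$ are nonnegative. The cycles $j\to j+2\to j+1\to j$ give
\[
 \tr M_k^3\ge3\beta\sum_{j=1}^{k-2}j(j+1)(j+2)=3\kappa^3(k-2)(k-1)k(k+1).
\]
Since $(k-1)(k-2)/k^2\ge2/9$, we obtain $\frac43\kappa^3\le(1+3\kappa)^2$. This is false for $\kappa\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
For $k=2$ the matrix $A=-M_2$ is triangular with eigenvalues $-1$ and $-2$, and Lemma~\ref{lem:criterion} applies.

Let $k\ge3$. The values $\bar y$, $f(0)$, $f'(0)$, $h(0)$ and $h'(0)$ do not depend on $\beta$. Hence neither do the numbers $\varphi_j$. The closure term in \eqref{eq:lin} maps $b_j$, $j\geq3$, to $-\varphi_j(j!/k!)\,r_0^{k-j}b_k$, so its matrix in the basis $(b_j)$ stays bounded as $\beta\to\infty$. By \eqref{eq:scaled}, the matrix of $A/\kappa$ in this basis converges to that of $-N$, where
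\[
 Nb_j=j\,(2b_{j-1}+b_{j+2}).
\]
We have $\tr N=0$, and $\tr N^3>0$ because $k\ge3$. If no eigenvalue of $N$ had negative real part, all would be purely imaginary, and the real number $\tr N^3$ would vanish. So $-N$ has an eigenvalue with positive real part. Also, $N$ is controllable from $b_1$ and $b_2$, because the coefficient of $b_{j+2}$ in $Nb_j$ is nonzero. Both properties are open conditions on the matrix. They therefore hold for $A$ when $\beta$ is large, and Lemma~\ref{lem:criterion} gives instability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Here $A=-M_k$. By Lemma~\ref{lem:criterion}, the filter is stable if $\alpha_k<0$ and unstable if $\alpha_k>0$. The claims now follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower}, since $\kappa\ge8$ means $\beta\ge2048$.
\end{proof}

\section{Breakdown on a fixed horizon}

The error $\varepsilon$ in the previous section depends on $k$, and it may appear only after a long time. We now show that for HOEKF-$k$ the threshold is also visible on an interval that does not depend on $k$. Let $\xh_k(t;w)$ denote its estimate.

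\begin{theorem}\label{thm:horizon}
Consider HOEKF-$k$ for \eqref{eq:test}--\eqref{eq:record}. The positive constants $C$, $k_0$, $T_0$ and $\delta$ below depend only on $\beta$.
\begin{enumerate}
\item Let $\beta>32/27$ and $g\in[0,1]$. For all $k\ge k_0$ and $T\ge1$ there is a perturbation $w$, supported in $[0,1]$, with $\|w\|_\infty=1$ and
\[
 \Big|\frac{\mathrm d}{\mathrm d\varepsilon}\,\xh_k(T;\varepsilon w)\Big|_{\varepsilon=0}\ \ge\ \exp\big(k(\gamma T/2-C)\big).
\]
\item Let $\beta>32/27$ and $g=0$. For every $k\ge k_0$ there is a perturbation with $\|w\|^2\le1/(\gamma k)$ for which HOEKF-$k$ exists only on $[0,T_0)$, and $P_2(t)\to0$ as $t\uparrow T_0$.
\item Let $\beta<32/27$ and $g=0$. For all $k\ge2$ and $\|w\|\le\delta$, HOEKF-$k$ exists on $[0,\infty)$, with $P_2\ge\frac12$ and $|\xh_k-\xM|\le C\|w\|$.
\end{enumerate}
\end{theorem}

For comparison, Lemma~\ref{lem:true} gives $|\xM(T)|\le C|\varepsilon|$ for small $\varepsilon$ in (i). In (ii), the true second derivative of $\V$ is $1+O(k^{-1/2})$ everywhere, while the gain $1/P_2$ of the filter becomes infinite.

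The proof steers the filter to an unstable eigenvector. We need bounds for the cost of steering and for the eigenvector that are at most exponential in $k$.

\begin{lemma}\label{lem:steer}
Let $k\ge3$.
\begin{enumerate}
\item There is a linear map $L\colon\mathcal P_k\to C([0,1];\R^2)$ with $\|LE\|_\infty\le K^k|E|$ such that $w=LE$ steers $\dot D=-M_kD-w\cdot h$ from $D(0)=0$ to $D(1)=E$.
\item If $|E|\le K^{-k}$, some $w$ with $\|w\|_\infty\le K^k|E|$ steers HOEKF-$k$ to $D(1)=E$. The estimate $\xh(1)$ is the unique zero of $\xi+E'(\xi)$ in $[-1,1]$.
\item Every eigenvector $U$ of $M_k^{(i)}$, $i=1,2$, has $U_i\ne0$ and $|U|\le K^k|U_i|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use $d_{k-1}$ and $d_k$ as flat outputs in the sense of \cite{FLMR95}. Let $Y(t)=e^{-(t-1)M_k}E$ and
\[
 \vartheta(t)=(2k+1)\binom{2k}{k}\int_0^ts^k(1-s)^k\,\mathrm ds .
\]
Then $\vartheta$ vanishes to order $k+1$ at $0$, and $1-\vartheta$ does so at $1$. The operator norm of $M_k$ is at most $(2+\beta)k$, so $|\vartheta Y|\le K^k|E|$ for complex $|t|\le2$. Put $d_{k+1}=0$, $d_k=\vartheta Y_k$, $d_{k-1}=\vartheta Y_{k-1}$, and
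\[
 d_{j-2}=-\frac{\dot d_j+jd_j+(j+1)d_{j+1}}{\beta(j-2)},\qquad j=k,\dots,3 .
\]
By \eqref{eq:M}, rows $3,\dots,k$ of the linear system hold. Rows $1$ and $2$ define $w=LE$. Each $d_j$ is a linear differential expression of order less than $k$ in $d_{k-1}$ and $d_k$. The same expression gives $Y_j$ in terms of $Y_{k-1}$ and $Y_k$. Hence $D(0)=0$ and $D(1)=E$.

Let $B_j$ be the maximum of $|d_j|,\dots,|d_k|$ on the disc $|t|\le1+j/k$. Cauchy's estimate gives $B_{j-2}\le\frac{Kk}{j-2}B_{j-1}$ for $3\le j\le k$. As $k^{k-2}/(k-2)!\le e^k$, we get $B_1\le K^k|E|$. One more application of Cauchy's estimate bounds $w$.

(ii) For $|D|\le K^{-k}$ we have $|D'|,|D''|\le k^3|D|\le\frac12$ on $[-1,1]$. So $\xi+D'(\xi)$ has a unique zero $\xh$ there, with $|\xh|\le k^3|D|$ and $P_2\ge\frac12$. For $|a|\le1$, the binomial formula shows that $T_k^a$ and $T_k^a-T_k^0$ have norms at most $K^k$ and $K^k|a|$ on polynomials of degree at most $2k$. Thus the right-hand side of \eqref{eq:poly} with $\Phi=0$ differs from $-M_kD-w\cdot h$ by at most $K^k|D|^2$.

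Let $D_Z$ be the solution with $w=LZ$. After enlarging $K$, Gronwall's inequality shows that for $|Z|\le K^{-k}$ it stays in the region above on $[0,1]$ and satisfies $|D_Z(1)-Z|\le K^k|Z|^2$. After enlarging $K$ again, the continuous map $Z\mapsto E+Z-D_Z(1)$ sends the ball $|Z|\le2|E|$ into itself whenever $|E|\le K^{-k}$. Brouwer's theorem gives a fixed point, and there $D_Z(1)=E$.

(iii) Let $\omega$ be the eigenvalue, and put $U_l=0$ for $l<i$. For $i\le j<k$,
\[
 (j+1)U_{j+1}=(\omega-j)U_j-\beta(j-2)U_{j-2}.
\]
Since $|\omega|\le(1+3\kappa)k$, this gives $|U_{j+1}|\le\frac{Kk}{j+1}\max_{l\le j}|U_l|$. The claim follows from $k^k/k!\le e^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
For (i) and (ii), use Lemma~\ref{lem:lower} to choose $k_0$ with $\alpha_k^{(i)}\ge\gamma k/2$ for $k\ge k_0$ and $i=1,2$. Fix $K\geq1$ as in Lemma~\ref{lem:steer}.

(i) Let $-M_kU=\lambda U$ with $\Re\lambda\ge\gamma k/2$ and $U_1=1$. Put $E=\Re(e^{\lambda(1-T)}U)$, and let $w=LE$ on $[0,1]$ and $w=0$ afterwards. For $t\ge1$ the linearized solution is $\Re(e^{\lambda(t-T)}U)$. The derivative in question is therefore $-d_1(T)=-1$. On the other hand, $\|w\|_\infty\le K^{2k}e^{-\gamma k(T-1)/2}$. Normalizing $w$ gives the claim.

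(ii) Let $-M_k^{(2)}U=\lambda U$ with $\Re\lambda\ge\gamma k/2$ and $U_2=1$, and set $U_1=0$. Choose $T_0>1$ with $K^2e^{-\gamma(T_0-1)/2}\le e^{-1}$. On $[1,T_0)$ define
\[
 D(t)=-\tfrac12\Re\big(e^{\lambda(t-T_0)}U\big),\qquad \xh=0,\qquad w=(-2d_2/\sigma,\,0)^\top .
\]
For $g=0$, $\Phi=0$ and $\xh=0$, the nonlinear equation \eqref{eq:poly} is exactly $\dot D=-M_kD-w\cdot h$. Rows $2,\dots,k$ hold because $d_1=0$. Row $1$ holds by the choice of $w$, and $\xh+D'(\xh)=d_1=0$. Moreover,
\[
 P_2(t)=1+2d_2(t)=1-\Re e^{\lambda(t-T_0)}
\]
is positive for $t<T_0$ and tends to zero as $t\uparrow T_0$. So we have a solution of HOEKF-$k$ that cannot be continued to $T_0$.

By the choice of $T_0$, $|D(1)|\le(eK)^{-k}$. Lemma~\ref{lem:steer} connects the initial state to this solution by a perturbation of size at most $e^{-k}$ on $[0,1]$. Set $w=0$ after $T_0$. Since $\sigma^2=2$,
\[
 \|w\|^2\le e^{-2k}+\frac12\int_1^{T_0}e^{\gamma k(t-T_0)}\,\mathrm dt\le e^{-2k}+\frac1{2\gamma k}\le\frac1{\gamma k}
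\]
after increasing $k_0$.

(iii) Now $\gamma<0$. Write $\tilde D(t,z)=D(t,\xh(t)+z)=\sum_{j=1}^k\tilde d_jz^j$ modulo constants. Then $\xh=-\tilde d_1$, $P_2=1+2\tilde d_2$, and \eqref{eq:poly} becomes
\[
 \partial_t\tilde D=-T_k^0\big[Y\,\partial_z\tilde D\big]-w\cdot h(\xh+z),\qquad Y(z)=X(\xh+z)-\dot{\xh}.
\]
We use \eqref{eq:parseval} with a variable radius $r=r_0e^{-\psi(t)}$. Put
\[
 \mathcal E=\sum_jjr^{2j}\tilde d_j^{\,2},\qquad \mathcal D=\sum_jj^2r^{2j}\tilde d_j^{\,2}\ \ge\ \mathcal E .
\]
Suppose that $0\le\psi\le1$ and $\mathcal E\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(\beta)$ is small. Then $|\xh|+|P_2-1|\le C\sqrt{\mathcal E}\le\frac12$, and \eqref{eq:hier} gives $|\dot{\xh}|\le C(\sqrt{\mathcal E}+|w|)$. By \eqref{eq:circle}, there is $C_1=C_1(\beta)$ such that
\[
 \Re\frac{Y(z)}z\ge|\gamma|-C_1\big(\psi+\sqrt{\mathcal E}+|w|\big)\qquad\text{for }|z|=r .
\]
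Define $\psi$ by $\dot\psi=-\psi+C_1|w|$, $\psi(0)=0$. Then $0\le\psi\le C_1\|w\|\le1$ for small $\delta$. From \eqref{eq:parseval},
\begin{align*}
 \tfrac12\dot{\mathcal E}&\le\Big(-|\gamma|+C_1\big(\psi+\sqrt{\mathcal E}+|w|\big)-\dot\psi\Big)\mathcal D+C|w|\sqrt{\mathcal E}\\
 &=\Big(-|\gamma|+(C_1+1)\psi+C_1\sqrt{\mathcal E}\Big)\mathcal D+C|w|\sqrt{\mathcal E}.
\end{align*}
For small $\delta$ and $\varepsilon_0$, the right-hand side is at most $-\frac12|\gamma|\mathcal E+C|w|\sqrt{\mathcal E}$. Young's inequality bounds this by $C|w|^2$. Hence $\mathcal E\le C\|w\|^2$ as long as $\mathcal E\le\varepsilon_0$. If $C\delta^2<\varepsilon_0$, the bound persists on the whole interval of existence. The state then stays in a compact subset of $\{P_2\ge\frac12\}$, so the solution is global and $|\xh|\le C\|w\|$. Lemma~\ref{lem:true} completes the proof.
\end{proof}

\section{Conclusion \& Outlook}

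A small discarded derivative does not by itself justify a higher order extended Kalman filter. On the test family the value function is quadratic and the Mortensen observer is stable, yet no Kalman consistent closure in the sense of Definition~\ref{def:closure} with order above two is stable for all $\beta$. An error bound that is uniform in time or in the order must therefore contain a stability condition. For scale invariant closures on this family, the exact condition for stability at all orders is $\beta\le32/27$.

The linearization explains the effect. Perturbations of $\V$ are transported along $X$ and are damped. An expansion at the zero of $X$ would give a triangular matrix with stable eigenvalues. The filter expands at the estimate, where $X$ does not vanish because the innovation does not, and the truncation then creates spurious eigenvalues of size $k$.

Several questions remain. We have proved breakdown only without process noise; for $g>0$ we obtain instability and exponential sensitivity. We do not know whether the energy $O(1/k)$ is optimal. Finally, Remark~\ref{rem:three} shows that a closing term with more information about the model can pass the test, and it would be useful to construct such closures for general systems.

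\end{document}
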